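# Unimodal Bandits with Clustered Arms in High Dimension: Polynomial Regret without Concavity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose arms form $K$ clusters, each a convex body in $\mathbb R^d$. On the optimal cluster the mean reward is unimodal, meaning that its level sets are convex. It may have jumps and plateaus, and the other clusters are arbitrary. Suppose that closing a fraction $1/D$ of the gap to the optimum shrinks the volume of a level set by a factor of at most $\rho$. We give a polynomial-time algorithm with regret $\tilde O((dD)^{3/2}\sqrt{\rho KT})$. The factor $\sqrt{\rho KT}$ is optimal, and the bound remains polynomial when $D$ and $\rho$ are unknown. We also prove that a volume condition of this form is necessary. Consequently, a volume profile that allows regret $M\sqrt T$ on an interval allows regret $\tilde O(d^{3/2}M^{5/2}\sqrt T)$ on every convex body in $\mathbb R^d$.

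## 1 Introduction

Clustering and unimodality are used in the hope that a learner need not try every arm. Zhao, Liu, Shi and Li [1] combine them for Gaussian rewards. In their model the arms of a cluster lie on a line, the optimal cluster dominates all others, and the regret bounds retain an additive term proportional to the number of arms.

The hope matters most when an arm is described by many parameters, since a grid of arms is then exponentially large. We ask when unimodality yields a regret that grows like $\sqrt T$ and only polynomially in the number of parameters. Both applications considered in [1] lead to this question.

**Example 1: mmWave communications.** A cluster is a carrier frequency, and an arm is a vector of antenna settings. The delivered rate is a step function of signal quality. Even when the settings that support each rate form a convex set, the reward is discontinuous and its gradient vanishes almost everywhere.

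**Example 2: Portfolio selection.** A cluster is a market, and an arm is a vector of asset weights. A ratio of nonnegative expected return to a convex measure of risk has convex level sets, but is usually not concave.

Section 2 gives the model. Sections 3 and 4 develop a sampler and a method for climbing through level sets. Section 5 contains the bandit algorithm and the main theorem, and Section 6 contains the converse. Section 7 returns to the examples and Section 8 concludes. Complete proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Bandits with hierarchical structures

Two-level policies go back to [2]. The guarantees in [1, 3, 4] concern finitely many arms and assume an ordering between clusters. We assume no such ordering. Our division of the budget among clusters and parameter guesses is in the spirit of corralling [5] and regret balancing [6].

#### 1.1.2 Unimodal bandits

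Yu and Mannor [7] and Combes and Proutière [8] treat graphs and intervals. The closest result to ours is that of Combes and Proutière [9]. On $[0,1]$, they obtain regret $O(\sqrt{T\log T})$ for unimodal functions with power-law behavior of unknown exponent, and they name higher dimensions as a direction for future work. Adaptive optimization of unimodal functions is also studied in [10]. Cope [11] obtains $\sqrt T$ regret by stochastic approximation under strong regularity assumptions.

To our knowledge, no earlier result derives $\mathrm{poly}(d)\sqrt T$ regret from the convexity and the volumes of the level sets alone.

#### 1.1.3 Convex bandits and random walks

For concave rewards, $\mathrm{poly}(d)\sqrt T$ regret was first proved in [12]. Regret $\tilde O(d^{3/2}\sqrt T)$ is now available even against an adversary [13]. Bertsimas and Vempala [14] optimize by random walks on level sets when evaluations are exact. Noisy versions for convex objectives appear in [15, 16]. The first estimates membership in the epigraph, and the second samples from an approximately log-concave density. For a unimodal objective the epigraph need not be convex, and the density need not be approximately log-concave.

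Our walk is the proximal sampler [17, 18], in the form called In-and-Out by Kook, Vempala and Zhang [19]. Its contraction argument comes from [18, 20], and our count of rejections adapts [19]. Estimating a covariance from one dependent trajectory follows an idea of [21]. Exact sampling from noisy evaluations is the theme of pseudo-marginal methods [22].

### 1.2 Main Contributions

1. We prove the regret bound $\tilde O((dD)^{3/2}\sqrt{\rho KT})$ with a polynomial-time algorithm (Theorem 1). It requires no concavity, continuity, growth along rays or dominance between clusters.
2. We show how to sample a level set that can only be tested with noise. The acceptance probability of a monotone test is itself a unimodal function. Rejection sampling with the test is an exact Gibbs step for that function, and the resulting chain mixes in polynomial time (Lemmas 1–3).
3. We prove a converse (Theorem 2). Together, the two theorems identify which volume profiles allow $\mathrm{poly}(d)\sqrt T$ regret, up to logarithmic factors.

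## 2 System Model

### 2.1 Gaussian and Sub-Gaussian Arms

The arm set is the disjoint union of $K$ known convex bodies $\mathcal X_1,\dots,\mathcal X_K\subset\mathbb R^d$. For each cluster, the learner can test membership and draw a uniform point, and it knows the covariance of such a point. In round $t$ it pulls an arm $x(t)$ and receives
$$X(t)=f(x(t))+\zeta(t).$$
The unknown function $f$ is measurable, with values in $[0,1]$. Given the past and $x(t)$, the noise satisfies $E[e^{u\zeta(t)}]\le e^{u^2/2}$ for all real $u$. This includes Gaussian rewards with unknown, arm-dependent variances at most 1.

### 2.2 Regret Minimization

Let $f^*=\sup f$. For a known horizon $T\ge3$, the regret is
$$R(T)=\sum_{t=1}^T\big(f^*-f(x(t))\big).$$
We write $\ell=\log T$. For a set $S$, we write $|S|$ for its volume, $U_S$ for the uniform law on it, and $\mathrm{Cov}(S)$ for the covariance of $U_S$. The letters $c,C$ denote positive absolute constants. The algorithms use sufficiently large absolute constants $C_1,\dots,C_5$, fixed in this order.

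### 2.3 Arm Configurations

Fix a cluster $\mathcal X^*$ on which $\sup f=f^*$, and put
$$L(h)=\{x\in\mathcal X^*:f(x)\ge h\},\qquad V(h)=|L(h)|/|\mathcal X^*|.$$

#### 2.3.1 Unimodality

**Assumption 1.** Every $L(h)$ is convex.

Equivalently, $f$ is weakly unimodal on every line segment in $\mathcal X^*$. This alone cannot give sublinear regret, since $f$ could be the indicator of a tiny ball.

#### 2.3.2 Volumes of level sets

**Assumption 2.** There are $D,\rho\ge2$ such that
$$V\Big(h+\frac{f^*-h}{D}\Big)\ge\frac{V(h)}{\rho}\qquad\text{for all }0\le h<f^*.$$

The assumption is preserved when $D$ or $\rho$ increases. Concave functions satisfy it with $D=2d$ and $\rho=2$ (Section 7).

Volumes without geometry do not suffice either. In the infinitely-many-armed model, the profile $V(f^*-\varepsilon)\asymp\varepsilon^d$ forces regret of order $T^{d/(d+1)}$ [23].

## 3 Level-Set Sampling with Gaussian Steps (LSG)

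We first turn rewards into bits. Put $\Gamma=1+2\sqrt\ell$, let $\bar X(t)$ be $X(t)$ clipped to $[-\Gamma,\Gamma]$, and draw a bit $Y(t)$ with mean $\frac12+\bar X(t)/(2\Gamma)$. The algorithms see only these bits. Appendix G shows that, at the cost of a factor $2\Gamma$ in the regret, we may assume that a pull of $x$ returns a Bernoulli variable with mean $f(x)$. Sections 3 and 4 use this model.

**The level test.** The test with *window* $[h-\delta,h]$ rejects a point outside the current cluster without pulling it. Otherwise it pulls the point up to $m=\lceil4\ell/\delta^2\rceil$ times. It rejects as soon as the running sum of $h-Y$ exceeds $m\delta/2$, and it accepts if this never happens.

**Lemma 1.** For points $x$ in the cluster, the test has the following properties.

- (a) Its acceptance probability is a nondecreasing function of $f(x)$.
- (b) This probability is at least $1-T^{-2}$ if $f(x)\ge h$, and at most $T^{-2}$ if $f(x)<h-\delta$.
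- (c) For every $H\in[0,1]$, its pulls always satisfy $\sum(H-Y)\le m(H-h)_++m\delta/2+1$.

**Proof outline for Lemma 1:** Acceptance is an increasing event of the bits. Part (b) is Hoeffding's inequality, and part (c) follows from the stopping rule. See Appendix B.

For the analysis we use *ideal tests*. These make the same pulls, but the verdict is overwritten by "accept" if $f(x)\ge h$ and by "reject" if $f(x)<h-\delta$. An acceptance therefore *certifies* the level $h-\delta$. We identify an ideal test with its acceptance probability $w:\mathbb R^d\to[0,1]$.

**Definition 1.** A function $w:\mathbb R^d\to[0,1]$ is a *soft body* if there are bounded convex sets $A\subset B$ with $0<|B|\le4|A|$ such that, for every $u\in[0,1)$, the set $\{w>u\}$ is convex and lies between $A$ and $B$. Let $\pi_w$ be the law with density proportional to $w$. A *frame* for $w$ is a symmetric matrix $F$ with $\frac13\mathrm{Cov}(\pi_w)\preceq F\preceq3\,\mathrm{Cov}(\pi_w)$.

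By Assumption 1 and Lemma 1(a), an ideal test on $\mathcal X^*$ is a soft body whenever $0<V(h-\delta)\le4V(h)$. The law $\pi_w$ need not be log-concave, but it satisfies a Poincaré inequality.

**Lemma 2.** Let $w$ be a soft body with frame $I$.

- (a) Every convex $S$ with $A\subset S\subset B$ satisfies $cI\preceq\mathrm{Cov}(S)\preceq CI$.
- (b) Every smooth $g$ satisfies $\mathrm{Var}_{\pi_w}(g)\le C\log(2d)\,E_{\pi_w}\|\nabla g\|^2$.

**Proof outline for Lemma 2:** The law $\pi_w$ is a mixture of uniform laws on convex sets that share the core $A$. We compare the mean of $g$ on each set with its mean on $A$. See Appendix C.

> **Algorithm 1: One step of LSG**, with test $w$, matrix $F$ and current point $x$
>
> 1. With $s=1/(C_1d\sqrt\ell)$, draw $y\sim N(x,s^2F)$.
> 2. Draw independent proposals from $N(y,s^2F)$ and apply the test $w$ to each.
> 3. Move to the first accepted proposal.

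A *short run* consists of $k=\lceil C_2d^2\ell^4\rceil$ steps. A *long run* consists of $dk$ steps.

**Lemma 3.** Let $d\le T$, let $w$ be a soft body with frame $F$, and let $P$ be the kernel of LSG. Then $P$ is reversible with respect to $\pi_w$, and the following hold.

- (a) On mean-zero functions in $L^2(\pi_w)$, the norm of $P^k$ is at most $\exp(-cC_2\ell^2)$.
- (b) $E_{x\sim\pi_w}\|P^{dk}(x,\cdot)-\pi_w\|_{TV}\le T^{-10}$.
- (c) The number $\tau$ of proposals in a step started from $\pi_w$ satisfies $E\min(\tau,T)\le12$.

**Proof outline for Lemma 3:** LSG is a Gibbs sampler for the pair $(x,y)$. Lemma 2(b) gives its spectral gap, and Lemma 2(a) controls the volume near $B$. See Appendix D.

## 4 Level-Set Climbing (LSC)

Given $D,\rho\ge2$, set
$$r=2\lceil\log_2\rho\rceil+1,\qquad n_1=\lceil C_3\rho\ell\rceil,\qquad n_2=\lceil C_3\rho d\ell^4\rceil,$$
$$Q=\lceil C_4\rho Dd^3\ell^9\rceil,\qquad W=W(D,\rho)=C_5\rho(dD)^3\ell^{12}.$$
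Throughout this section we assume $W\le T$. Then $T$ exceeds a large absolute constant, and $d,D,\rho,n_1,n_2,Q$ are all at most $T$.

One stage replaces the current test, frame and point by new ones at a higher level.

> **Algorithm 2: One stage**, with input $(w,F,x)$ and interval $[a,a']$
>
> All recorded points come from a single LSG trajectory for $(w,F)$, started at $x$.
>
> 1. Cut $[a,a']$ into $r$ equal windows. Let $w_1,\dots,w_r$ be their tests, from lowest to highest.
> 2. Record $n_1$ points, each after a long run, and apply all $r$ tests to each. Let $\hat q_i$ be the acceptance frequency of $w_i$. Put $w'=w_i$ for an even $i$ that minimizes $\hat q_{i-1}/\hat q_{i+1}$.
> 3. Make a long run. Then record $n_2$ points, each after a short run, and apply $w'$ to them. Let $F'$ be the empirical covariance of those accepted.
> 4. Record $n_1$ more points, each after a long run. Let $x'$ be the first one accepted by $w'$.
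> 5. Return $(w',F',x')$. Abort if some $\hat q_i$ is zero, if $F'$ is undefined or singular, or if there is no $x'$.

Call a random triple $(w,F,x)$ *good* if $w$ is a soft body, $F$ is a frame for it, and the conditional law of $x$ given $(w,F)$ is $\pi_w$.

**Lemma 4.** Under Assumption 1, run a stage on $\mathcal X^*$ from a good triple such that $w=1$ on $L(a)$ and $|L(a')|\ge\rho^{-1}\int w$. The law of the output is within $T^{-3}$ in total variation of that of a good triple whose window lies in $[a,a']$.

**Proof outline for Lemma 4:** Line 2 finds a window across which the volume falls by a factor of at most 4. Short runs make the moments of the matrix in line 3 nearly equal to those for independent points. Long runs decouple the three outputs. See Appendix E.

> **Algorithm 3: LSC**, with cluster $\mathcal X$, parameters $D,\rho$, reference level $H$ and accuracy $\varepsilon$
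>
> 1. Put $a_0=0$ and $a_{j+1}=a_j+\max(H-a_j,\varepsilon)/(2D)$. Let $J$ be the first index with $a_{J-1}\ge H+\varepsilon$.
> 2. Start from $w=\mathbf 1_{\mathcal X}$, $F=\mathrm{Cov}(\mathcal X)$ and $x\sim U_{\mathcal X}$.
> 3. For $j=1,\dots,J$, update $(w,F,x)$ by a stage with interval $[a_{j-1},a_j]$.
> 4. Stop early if a stage aborts or once $Q$ tests have been made. Tests that need no pull count towards $Q$.

**Lemma 5.** Let $0\le H\le f^*$ and $T^{-1/2}\le\varepsilon\le1$.

- (a) On any cluster, LSC makes at most $W/\varepsilon^2$ pulls, and these always satisfy $\sum(H-Y)\le W/\varepsilon$.
- (b) Suppose that Assumptions 1 and 2 hold with $D,\rho$, and that $f^*\ge\varepsilon$. With probability at least $1/2$, LSC on $\mathcal X^*$ certifies a level of at least $\min(H+\varepsilon,f^*-\varepsilon)$.

**Proof outline for Lemma 5:** Levels far below $H$ have wide windows, so their tests are short. Assumption 2 supplies the hypothesis of Lemma 4 until the levels pass $f^*-\varepsilon$. See Appendix F.

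## 5 Unimodal Level-Set Sampling with Clustered Arms (ULSC)

Lemma 5(a) holds on every cluster and for every choice of parameters. We can therefore try all clusters and several parameter guesses at a controlled cost.

> **Algorithm 4: ULSC**, with initial guesses $D_0,\rho_0\ge2$
>
> 1. Put $H=0$ and choose any arm $\hat x$. Put $n_0=\lceil2\log_2T\rceil$ and $W_i=W(2^iD_0,2^i\rho_0)=16^iW_0$.
> 2. For epochs $e=1,2,\dots$, each of $4^e$ rounds, do lines 3–5.
> 3. Put $\varepsilon_{e,i}=2^{-e}W_i\sqrt{2Kn_0/W_0}$. For every cluster and every $i\ge0$ with $\varepsilon_{e,i}\le1$, run LSC $n_0$ times with parameters $2^iD_0,\ 2^i\rho_0,\ H,\ \varepsilon_{e,i}$.
> 4. Pull $\hat x$ for the rest of the epoch.
> 5. If the highest level certified in the epoch exceeds $H$, replace $H$ by that level and $\hat x$ by the corresponding arm.

**Theorem 1.** Under Assumptions 1 and 2, let $\alpha=\max\{1,D/D_0,\rho/\rho_0\}$. Then ULSC satisfies
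$$E[R(T)]\le C\alpha^4(dD_0)^{3/2}\sqrt{\rho_0KT}\,\log^8T.$$
In particular, with $D_0=D$ and $\rho_0=\rho$,
$$E[R(T)]\le C(dD)^{3/2}\sqrt{\rho KT}\,\log^8T.$$
With $D_0=\rho_0=2$, which requires no knowledge of $f$,
$$E[R(T)]\le C\max(D,\rho)^4d^{3/2}\sqrt{KT}\,\log^8T.$$
The algorithm uses $T\cdot\mathrm{poly}(d,\log T)$ arithmetic operations, random draws and membership queries.

**Remark.** The dependence on $\rho$, $K$ and $T$ in the second bound is optimal up to logarithms. Cut each cluster into $\lfloor\rho\rfloor$ slabs of equal volume, and let $f$ equal $\varepsilon$ on one slab and 0 elsewhere. Both assumptions hold for every $D\ge2$. With standard Gaussian noise this is the usual hard family of $K\lfloor\rho\rfloor$-armed bandits, which forces regret $c\sqrt{\rho KT}$ for $T\ge\rho K$ [24, Chapter 15].

**Proof outline for Theorem 1:** With a valid guess, the climbs on $\mathcal X^*$ halve an upper bound on $f^*-H$ in each epoch. Lemma 5(a) bounds the loss of all climbs relative to $H$. See Appendix G.

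## 6 Necessity of the Volume Condition

Let $K=1$ and let the noise be standard Gaussian. For a unimodal $f$, let $\mathcal R(f)$ be the class of unimodal functions on the same body, with values in $[0,1]$, that have the same supremum and the same profile $V$ as $f$.

**Theorem 2.** Let $M\ge1$. Suppose that for every $T\ge1$ some policy has $E[R(T)]\le M\sqrt T$ on all of $\mathcal R(f)$. Then $f$ satisfies Assumption 2 with $D=14M$ and $\rho=196M^2$.

**Proof outline for Theorem 2:** If the condition fails at a level $h$, we rearrange the values above $h$ into nested slabs around a random location. See Appendix H.

Let $f^\downarrow:[0,1]\to[0,1]$ be the nonincreasing rearrangement of $f$, with $f^\downarrow(0)=f^*$. It is unimodal and has the same profile as $f$. Applying Theorem 2 to $f^\downarrow$ and then Theorem 1 to $f$ gives the following result.

**Corollary 1.** Let $f$ be unimodal on a convex body in $\mathbb R^d$, and let $M\ge1$. If the one-dimensional class $\mathcal R(f^\downarrow)$ allows regret $M\sqrt T$ at every horizon, then ULSC with $D_0=14M$ and $\rho_0=196M^2$ satisfies
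$$E[R(T)]\le Cd^{3/2}M^{5/2}\sqrt T\,\log^8T$$
on all of $\mathcal R(f)$.

Thus any exponential difficulty of a class $\mathcal R(f)$ is already present in its one-dimensional counterpart.

## 7 Applications

### 7.1 Staircase Rewards

Take any convex sets $\mathcal X^*=B_0\supset B_1\supset\cdots$ with $|B_{j+1}|\ge|B_j|/\rho$. Let $f=1-(1-1/D)^j$ on $B_j\setminus B_{j+1}$, and let $f=1$ on $\bigcap_jB_j$. If $j$ is the least index with $(1-1/D)^j\le1-h$, then $L(h)=B_j$ and $L(h+(1-h)/D)\supset B_{j+1}$. So both assumptions hold.

For example, let $D=d\ge2$ and let each set have half the volume of the previous one. The arms with $f\ge1/2$ then occupy a fraction $2^{-\Omega(d)}$ of the cluster, and the gradient of $f$ vanishes almost everywhere. The regret is nevertheless $\tilde O(d^3\sqrt{KT})$, whatever the unknown sets $B_j$ are.

### 7.2 Portfolio Selection

Let $f=u/v$ on $\mathcal X^*$, where $u\ge0$ is concave, $v$ is convex with $1\le v\le\kappa$, and both are continuous. For $h\ge0$ the set $L(h)=\{u-hv\ge0\}$ is convex. For a maximizer $x^*$ and $\lambda\in[0,1]$,
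$$f((1-\lambda)x+\lambda x^*)\ge\frac{(1-\lambda)u(x)+\lambda u(x^*)}{(1-\lambda)v(x)+\lambda v(x^*)}\ge f(x)+\frac\lambda\kappa\big(f^*-f(x)\big).$$
With $\lambda=1/(2d)$, contraction towards $x^*$ keeps at least half of the volume. Hence Assumption 2 holds with $D=2\kappa d$ and $\rho=2$, and the regret is $\tilde O(\kappa^{3/2}d^3\sqrt{KT})$. Concave rewards are the case $v=1$.

### 7.3 Finitely Many Ordered Arms

With means scaled to $[0,1]$, the model of [1] is the case $d=1$ in which each cluster is divided into equal intervals, one for each arm. Assumption 2 always holds with $D=2$ and $\rho=\max(2,n^*)$, where $n^*$ is the number of arms in the optimal cluster. If the means in that cluster are $f^*-\Delta|i-i^*|$, it holds with $\rho=3$. The regret is then $\tilde O(\sqrt{KT})$, uniformly in $\Delta$ and in the number of arms, and without dominance.

## 8 Discussions

Convex level sets whose volumes shrink at a controlled rate suffice for polynomial regret in high dimension. For classes specified by their volume profile, such control is also necessary.

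We do not claim that the powers of $d$, $D$ or $\log T$ are optimal. On concave functions our bound is $\tilde O(d^3\sqrt T)$, which is weaker than that of methods that use concavity [13]. On a fixed finite instance, it does not replace logarithmic gap-dependent bounds. The constants are large, and we have not evaluated ULSC numerically. Determining the best exponents remains open.

## Appendix A Facts

A convex set and its closure have the same uniform law, so closedness plays no role below.

**Fact 1** (Hoeffding, Chernoff). Let $Y_1,\dots,Y_m$ be independent bits with mean $q$, and let $u>0$. Then $\Pr(\max_{j\le m}\sum_{i\le j}(Y_i-q)\ge u)\le e^{-2u^2/m}$, and the same holds for $q-Y_i$. The average of the bits is within a factor $2^{1/4}$ of $q$ with probability at least $1-2e^{-cmq}$.

**Fact 2** ([25], Section 5). One-dimensional marginals of the uniform law on a convex body are log-concave. If a real random variable $\xi$ has a log-concave density and variance $\sigma^2$, then the density is at most $1/\sigma$, and $\Pr(|\xi-E\xi|>u\sigma)\le e^{1-u}$.

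**Fact 3** ([26], Theorem 4.1). A convex body in $\mathbb R^d$ with centroid 0 and covariance $I$ contains the unit ball and lies in the ball of radius $d+1$.

**Fact 4** ([27], Theorem 1.2 and (1.4); classical for $d=1$). For a convex body $S\subset\mathbb R^d$ and a smooth $g$,
$$\mathrm{Var}_{U_S}(g)\le C\log(2d)\,\|\mathrm{Cov}(S)\|\,E_{U_S}\|\nabla g\|^2.$$

**Fact 5** (matrix Bernstein inequality [28]). Let $\Psi_1,\dots,\Psi_n$ be i.i.d. positive semidefinite matrices of order $d+1$, with $\|\Psi_i\|\le\beta$ and $\|E\Psi_i\|\le1$. Then
$$\Pr\Big(\Big\|\frac1n\sum_i(\Psi_i-E\Psi_i)\Big\|>\frac1{16}\Big)\le2(d+1)e^{-cn/\beta}.$$

## Appendix B Proof of Lemma 1

Generate all $m$ bits in advance by comparing independent uniform variables with $f(x)$. Increasing a bit cannot turn an acceptance into a rejection. This proves (a).

If $f(x)\ge h$, rejection requires a partial sum of $f(x)-Y_i$ to exceed $m\delta/2$. If $f(x)<h-\delta$, acceptance requires $\sum_{i\le m}(Y_i-f(x))\ge m\delta/2$. By Fact 1, each event has probability at most $e^{-m\delta^2/2}\le T^{-2}$. This proves (b).

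Before the last pull the test has not rejected. At that moment $\sum(h-Y)\le m\delta/2$, so $\sum(H-Y)\le m(H-h)_++m\delta/2$. The last pull adds at most 1. This proves (c). ∎

## Appendix C Proof of Lemma 2

**Step 1: Covariances.** Let $\nu\le4U_B$ be a probability measure. Fix a direction, and let $\sigma^2$ be the variance of $U_B$ in that direction. The second moment of $\nu$ about the centroid of $B$ in that direction is at most $4\sigma^2$.

By Fact 2, the marginal density of $\nu$ is at most $4/\sigma$. A density bounded by $b$ has variance at least $1/(12b^2)$. Hence
$$\tfrac1{192}\mathrm{Cov}(B)\preceq\mathrm{Cov}(\nu)\preceq4\,\mathrm{Cov}(B).$$
This applies to both $\nu=\pi_w$ and $\nu=U_S$. Since $I$ is a frame, (a) follows.

**Step 2: The Poincaré inequality.** Let $S$ be convex with $A\subset S\subset B$, and write $g_S$ for the mean of $g$ on $S$. Since $U_A\le4U_S$,
$$(g_A-g_S)^2\le E_{U_A}(g-g_S)^2\le4\,\mathrm{Var}_{U_S}(g).$$
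By (a) and Fact 4,
$$E_{U_S}(g-g_A)^2\le5\,\mathrm{Var}_{U_S}(g)\le C\log(2d)\,E_{U_S}\|\nabla g\|^2.$$
The identity $w=\int_0^1\mathbf 1\{w>u\}\,du$ expresses $\pi_w$ as a mixture of such laws $U_S$. Average the last inequality over the mixture, and use $\mathrm{Var}_{\pi_w}(g)\le E_{\pi_w}(g-g_A)^2$. ∎

## Appendix D Proof of Lemma 3

Change coordinates so that $F=I$. Let $\gamma$ be the density of $N(0,s^2I)$, and put $z=\int w$ and $\bar w=w*\gamma$.

Under the joint density $w(x)\gamma(y-x)/z$, the law $\bar\pi$ of $y$ has density $\bar w/z$. The first accepted proposal has density $w(x')\gamma(y-x')/\bar w(y)$, which is exactly the conditional density of $x$ given $y$.

Define $G:L^2(\bar\pi)\to L^2(\pi_w)$ by $G\varphi(x)=E\varphi(x+sZ)$, where $Z\sim N(0,I)$. Its adjoint is conditional expectation given $y$. Thus $P=GG^*$, which proves reversibility.

**Step 1: The spectral gap.** Let $\varphi$ be bounded and put $g=G\varphi$. Then $s\nabla g(x)=E[\varphi(x+sZ)Z]$. The functions $1,Z_1,\dots,Z_d$ are orthonormal, so Bessel's inequality gives
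$$s^2\|\nabla g(x)\|^2\le\mathrm{Var}\big(\varphi(x+sZ)\big).$$
By the law of total variance and Lemma 2(b),
$$\mathrm{Var}_{\bar\pi}(\varphi)\ge\mathrm{Var}_{\pi_w}(g)+s^2E_{\pi_w}\|\nabla g\|^2\ge\Big(1+\frac{c}{d^2\ell^2}\Big)\mathrm{Var}_{\pi_w}(g).$$
Bounded functions are dense. On mean-zero functions, therefore, $\|G\|\le\theta:=\exp(-c/(d^2\ell^2))$ and $\|P\|\le\theta^2$. This proves (a).

**Step 2: Rejections.** Put $\psi(y)=\exp(-\mathrm{dist}(y,B)^2/(2s^2))$. A supporting half-space of $B$ at the point nearest to $y$ shows that $\bar w\le\psi$.

By Lemma 2(a) and Fact 3, $B$ contains a ball of some absolute radius $c_0$. The $t$-neighborhood of $B$ lies in a dilate of its closure by the factor $1+t/c_0$, so it has volume at most $e^{dt/c_0}|B|$.

Let $\xi$ be a standard exponential variable. Then
$$\min(1,T\psi(y))=\Pr\big(\mathrm{dist}(y,B)\le s\sqrt{2(\ell+\xi)}\big).$$
Take $C_1\ge2/c_0$ and integrate over $y$. Since $\ell\ge1$,
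$$\int\min(1,T\psi)\le|B|\,E\exp\sqrt{(1+\xi/\ell)/2}\le|B|\,Ee^{3/4+\xi/4}\le3|B|.\tag{1}$$
Given $y$, the count $\tau$ is geometric with parameter $\bar w(y)$. Hence
$$E\min(\tau,T)\le\frac1z\int\bar w\,\min(1/\bar w,T)\le\frac{3|B|}z\le12.$$
This proves (c).

**Step 3: Long runs.** Let $\varphi_x(y)=z\gamma(y-x)/\bar w(y)$ be the density of $N(x,s^2I)$ relative to $\bar\pi$. Then
$$E_{x\sim\pi_w}\|\varphi_x\|^2_{L^2(\bar\pi)}=\iint\frac{w(x)\gamma(y-x)^2}{\bar w(y)}\,dx\,dy\le\int\sup_{x\in B}\gamma(y-x)\,dy=(2\pi s^2)^{-d/2}\int\psi.$$
Lemma 2(a) and Fact 3 give $|B|\le(Cd)^d$. By (1) and $d\le T$, the right side is at most $e^{Cd\ell}$.

The density of $P^j(x,\cdot)$ relative to $\pi_w$ is $P^{j-1}G\varphi_x$. Total variation is bounded by the $L^2$ distance of this density from 1, so
$$E_{x\sim\pi_w}\|P^j(x,\cdot)-\pi_w\|_{TV}\le\theta^{2j-1}e^{Cd\ell}.$$
For $j=dk$ this is at most $\exp(Cd\ell-cC_2d\ell^2)\le T^{-10}$, once $C_2$ is large. This proves (b). ∎

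## Appendix E Proof of Lemma 4

**Step 1: Decoupling.** Condition on $(w,F)$, so that the trajectory is stationary. Replace the endpoints of the long runs, one at a time, by fresh independent draws from $\pi_w$. Each long run starts from a point with marginal law $\pi_w$, so by Lemma 3(b) each replacement changes the law of the output by at most $T^{-10}$. The total change is at most $(2n_1+1)T^{-10}\le T^{-8}$.

We analyze the modified process. In it, the points of lines 2, 3 and 4 form three independent families. The points of lines 2 and 4 are i.i.d.

**Step 2: The window.** Let $a=t_0<\dots<t_r=a'$ be the endpoints of the windows, and put $z=\int w$. Since $w=1$ wherever $w_i>0$, the test $w_i$ accepts a draw from $\pi_w$ with probability $q_i=z^{-1}\int w_i$. We have
$$|L(t_i)|\le zq_i\le|L(t_{i-1})|,\qquad 1\ge q_1\ge\dots\ge q_r\ge1/\rho.$$
There are $\lceil\log_2\rho\rceil$ ratios $q_{i-1}/q_{i+1}$ with $i$ even. Their product is $q_1/q_r\le\rho$, so one of them is at most 2.

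By Fact 1, all the $\hat q_i$ are within a factor $2^{1/4}$ of the $q_i$, except with probability $T^{-8}$. On this event the selected index satisfies
$$\frac{|L(t_{i-1})|}{|L(t_i)|}\le\frac{q_{i-1}}{q_{i+1}}\le4.$$
So $w'$ is a soft body. Condition on such a choice. Write $q\ge1/\rho$ for its acceptance probability and $B'$ for its outer set.

**Step 3: Truncation.** Use affine coordinates in which $\pi_{w'}$ has mean 0 and covariance $I$. Let $x_1,\dots,x_{n_2}$ be the points of line 3, let $b_i\in\{0,1\}$ be their verdicts, and put $v_i=(1,x_i)\in\mathbb R^{d+1}$. For bounded $g$ we have $E[b_ig(x_i)]=qE_{\pi_{w'}}g$. Hence the matrix
$$\Phi=\frac1{n_2q}\sum_ib_iv_iv_i^\top$$
has expectation $I$. We shall show that $\|\Phi-I\|\le1/2$ with high probability.

Lemma 2(a) gives $\mathrm{Cov}(B')\preceq CI$. Since $\pi_{w'}\le4U_{B'}$, the centroid of $B'$ is within distance $C$ of the origin. Fact 3 then gives $\|x\|\le Cd$ on $B'$. Fact 2, applied to each coordinate, gives
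$$\pi_{w'}\big(\|x\|>C'\sqrt d\,\ell\big)\le T^{-10}$$
for an absolute constant $C'$. Put
$$\Psi_i=q^{-1}b_iv_iv_i^\top\,\mathbf 1\{\|x_i\|\le C'\sqrt d\,\ell\},\qquad\Xi=\frac1{n_2}\sum_i(\Psi_i-E\Psi_i).$$
Then $\|\Psi_i\|\le\beta:=C\rho d\ell^2\le T$. Also $E\Psi_i\preceq I$ and $\|E\Psi_i-I\|\le Cd^2T^{-10}\le1/4$. Except with probability $T^{-9}$, the truncation removes no term of $\Phi$. It therefore suffices to prove that $\|\Xi\|\le1/4$ with high probability.

**Step 4: Moments.** Let $p$ be the least even integer that is at least $5\ell$. Suppose first that the pairs $(x_i,b_i)$ were independent. We always have $\|\Xi\|\le\beta$, and $n_2/\beta\ge cC_3\ell^2$. For large $C_3$, Fact 5 would give
$$E\,\mathrm{tr}\,\Xi^p\le(d+1)\big(16^{-p}+2(d+1)\beta^pe^{-cn_2/\beta}\big)\le2(d+1)16^{-p}.$$

We transfer this estimate to the trajectory. Let $\lambda=\exp(-cC_2\ell^2)$. Let $g$ be a bounded function of $(x_j,b_j)$, and let $g'$ be a bounded function of the pairs with smaller indices. Averaging over $b_j$ and applying Lemma 3(a) gives
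$$|E[g'g]-E[g']E[g]|\le\lambda\|g'\|_\infty\|g\|_\infty.\tag{2}$$

The trace of $\Xi^p$ is $n_2^{-p}$ times a sum of $(n_2(d+1))^p$ products. Each product has $p$ factors, and each factor is a matrix entry that depends on one pair and is bounded by $\beta$. Group the factors by their index, and remove the groups from last to first using (2). The expectation of the product differs from its value under independence by at most $p\lambda\beta^p$.

The total difference is at most $p\lambda((d+1)\beta)^p$, which is at most $16^{-p}$ for large $C_2$. By Markov's inequality,
$$\Pr(\|\Xi\|>1/4)\le4^p\cdot3(d+1)16^{-p}\le T^{-5}.$$

**Step 5: The frame.** Suppose that $\|\Phi-I\|\le1/2$. The number $n'$ of accepted points satisfies $n'/(n_2q)=\Phi_{11}\in[1/2,3/2]$. For a unit vector $u\in\mathbb R^d$,
$$u^\top F'u=\frac{n_2q}{n'}\min_{t\in\mathbb R}\,(t,u)^\top\Phi\,(t,u)\in[1/3,3].$$
So $F'$ is a frame for $w'$.

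**Step 6: The starting point.** Line 4 finds no point with probability at most $(1-1/\rho)^{n_1}\le T^{-10}$. Given $(w',F')$ and the success of all three lines, its first accepted point has density proportional to $ww'=w'$.

Conditionally on these successes the output is therefore a good triple. The errors in Steps 1–6 sum to less than $T^{-3}$. ∎

## Appendix F Proof of Lemma 5

**Step 1: The cost.** Every test that makes a pull has its window in some interval $[a_{j-1},a_j]$. Put $g=\max(H-a_{j-1},\varepsilon)\in[\varepsilon,1]$. The window has width $\delta=g/(2Dr)$, and its upper endpoint $h$ satisfies $H-h\le g$.

Since $r\le C\ell$, the test makes at most $m\le CD^2\ell^3/g^2$ pulls. By Lemma 1(c), they satisfy
$$\sum(H-Y)\le3mg\le CD^2\ell^3/g.$$
There are at most $Q$ tests, and $g\ge\varepsilon$. This proves (a) for large $C_5$.

**Step 2: The levels.** While $H-a_j>\varepsilon$, this difference is multiplied by $1-1/(2D)$ at each step. Afterwards the levels increase by $\varepsilon/(2D)$ at each step. Therefore
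$$J\le2D\log(1/\varepsilon)+4D+3\le CD\ell\le T.$$

Put $a_{-1}=0$. Let $J'$ be the largest $j\in\{1,\dots,J\}$ with $a_{j-2}\le f^*-\varepsilon$. It exists because $f^*\ge\varepsilon$. The increments of the levels are nonincreasing and $H\le f^*$, so for $j\le J'$,
$$a_j-a_{j-2}\le\frac{\max(H-a_{j-2},\varepsilon)}D\le\frac{f^*-a_{j-2}}D.$$
By Assumption 2,
$$V(a_j)\ge V(a_{j-2})/\rho\qquad(j\le J').\tag{3}$$

**Step 3: The stages succeed.** Ignore the limit of $Q$ tests for now. The initial triple is good. The test $w$ that enters stage $j$ equals 1 on $L(a_{j-1})$ and vanishes outside $L(a_{j-2})$. Thus (3) gives the volume hypothesis of Lemma 4 for every $j\le J'$.

By induction, the output of stage $j\le J'$ is within $jT^{-3}\le T^{-2}$ of a good triple in total variation. In particular, the first $J'$ stages finish without aborting with probability at least $1-T^{-2}$.

**Step 4: The number of tests.** A stage has $(2n_1+1)dk+n_2k$ steps of LSG and at most $(r+1)n_1+n_2$ further tests. The sum of these two numbers is at most $C\rho d^3\ell^8\le T$.

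Define the truncated cost of a stage by charging $\min(\tau,T)$ for each step and 1 for each further test. This cost is at most $T^2$. When the input is good, its expectation is at most $C\rho d^3\ell^8$ by Lemma 3(c). The total variation error of Step 3 adds at most 1.

For large $C_4$, the expected truncated cost of the first $J'$ stages is therefore at most $Q/4$. If these stages need $Q$ or more tests, their truncated cost is at least $Q$, because $Q\le T$. By Markov's inequality this has probability at most $1/4$.

**Step 5: The certificate.** With probability at least $3/4-T^{-2}\ge1/2$, stage $J'$ finishes within the limit. Its output point certifies a level of at least $a_{J'-1}$. If $J'=J$, this is at least $H+\varepsilon$. If $J'<J$, it exceeds $f^*-\varepsilon$ by the maximality of $J'$. ∎

## Appendix G Proof of Theorem 1

**Step 1: Reduction to bits and ideal tests.** We may assume $f^*>0$. Given the past and the chosen arm, clipping changes the mean reward by at most
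$$\int_{\Gamma-1}^\infty2e^{-u^2/2}\,du\le T^{-2}.$$
Except with probability $1/T$, the first $T$ rounds can therefore be coupled with those of the Bernoulli bandit with means $\tilde f=\frac12+f/(2\Gamma)$. By Lemma 1(b), replacing the tests by ideal tests changes these rounds with a further probability of at most $1/T$.

The function $\tilde f$ satisfies both assumptions with the same $D$ and $\rho$. For $h\ge1/2$, Assumption 2 is only rescaled. For $h<1/2$ it follows from the case $h=1/2$, since the level set is all of $\mathcal X^*$ and $h+(\tilde f^*-h)/D$ increases with $h$.

Let $\tilde R(T)$ be the regret for $\tilde f$ with ideal tests. Then
$$E[R(T)]\le2\Gamma\,E[\tilde R(T)]+2.\tag{4}$$
From now on we work in this model and write $f$ for $\tilde f$. We always have $H\le f(\hat x)\le f^*$.

Let $\bar e$ be the least integer with $4^{\bar e}\ge T$, so that $4^{\bar e}<4T$. Regret is nondecreasing in time, so it suffices to bound it through the end of epoch $\bar e$.

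**Step 2: The climbs fit in their epochs.** Suppose that $e\le\bar e$ and $\varepsilon_{e,i}\le1$. Since $n_0\ge2$,
$$W_i\le\frac{W_i^2}{W_0}\le\frac{4^e}{2Kn_0}\le T,\qquad\varepsilon_{e,i}\ge T^{-1/2}.$$
So Lemma 5 applies to every climb, and at most $C\ell$ values of $i$ are used. The climbs of epoch $e$ make at most
$$\sum_i\frac{Kn_0W_i}{\varepsilon_{e,i}^2}\le\frac{4^e}2\sum_{i\ge0}16^{-i}\le4^e$$
pulls. Since $Q\le W$, the same sum bounds their number of tests. Each test, and each computation or factorization of a frame, costs $\mathrm{poly}(d)$ operations per point involved. This gives the stated running time.

**Step 3: The certified level.** Let $i^*=\lceil\log_2\alpha\rceil$ and put $\varepsilon_e=\varepsilon_{e,i^*}$. Assumption 2 holds with $2^{i^*}D_0$ and $2^{i^*}\rho_0$. Let $H_e$ be the value of $H$ at the start of epoch $e$. We claim that, given the past,
$$H_{e+1}\ge\min(H_e+\varepsilon_e,\ f^*-\varepsilon_e)\tag{5}$$
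with probability at least $1-T^{-2}$.

If $\varepsilon_e>f^*$, then (5) holds because $H_{e+1}\ge0$. Otherwise $\varepsilon_e\le1$, so $n_0$ climbs with guess $i^*$ are run on $\mathcal X^*$. By Lemma 5(b), they all fail with probability at most $2^{-n_0}\le T^{-2}$. This proves the claim.

Initially $f^*-H_1\le1\le2\varepsilon_1$. If $f^*-H_e\le2\varepsilon_e$ and (5) holds, then $f^*-H_{e+1}\le\varepsilon_e=2\varepsilon_{e+1}$. By induction and a union bound,
$$E[f^*-H_e]\le2\varepsilon_e+\bar e\,T^{-2}\qquad(e\le\bar e).\tag{6}$$

**Step 4: The regret of an epoch.** The regret in epoch $e$ equals
$$4^e(f^*-H_e)+\sum_t\big(H_e-f(x(t))\big),$$
where the sum runs over the rounds of the epoch. The pulls in line 4 of Algorithm 4 contribute nonpositive terms to the sum.

Whether a round belongs to a climb is decided before its bit is drawn. For such rounds we may therefore replace $f(x(t))$ by $Y(t)$ inside the expectation. By Lemma 5(a), the expectation of the sum is at most
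$$\sum_{i:\,\varepsilon_{e,i}\le1}\frac{Kn_0W_i}{\varepsilon_{e,i}}\le C\ell\,2^e\sqrt{Kn_0W_0}.\tag{7}$$

**Step 5: Summation.** We have $4^e\varepsilon_e=2^e16^{i^*}\sqrt{2Kn_0W_0}$ and $16^{i^*}\le16\alpha^4$. Summing the bounds from (6) and (7) over $e\le\bar e$ gives
$$E[\tilde R(T)]\le C(\alpha^4+\ell)\sqrt{Kn_0W_0T}\le C\alpha^4(dD_0)^{3/2}\sqrt{\rho_0KT}\,\ell^{15/2}.$$
Since $\Gamma\le3\sqrt\ell$, inequality (4) completes the proof. ∎

## Appendix H Proof of Theorem 2

Put $D=14M$ and $\rho=D^2$. Suppose that Assumption 2 fails at some $h\in[0,f^*)$, and put $\varepsilon=f^*-h\in(0,1]$. Then $V(h+\varepsilon/D)<V(h)/\rho$, and in particular $V(h)>0$.

**Step 1: A family of rearrangements.** For $x\in L(h)$, let $u(x)$ be the fraction of the volume of $L(h)$ whose first coordinate is at most that of $x$. Under $U_{L(h)}$ the variable $u$ is uniform on $[0,1]$. The preimage under $u$ of any interval is convex.

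For $\omega\in(0,1)$, define
$$r_\omega(u)=\max\Big\{\frac{\omega-u}{\omega},\ \frac{u-\omega}{1-\omega}\Big\},\qquad u\in[0,1].$$
For $p\in[0,1]$ the set $\{r_\omega\le p\}$ is an interval of length $p$. Also $r_\omega(u)\ge|u-\omega|$.

Let $\phi:[0,1]\to[h,f^*]$ be the nonincreasing rearrangement of the restriction of $f$ to $L(h)$, with $\phi(0)=f^*$. Define
$$f_\omega(x)=\begin{cases}\phi\big(r_\omega(u(x))\big),&x\in L(h),\\ f(x),&\text{otherwise.}\end{cases}$$
At levels up to $h$, the level sets of $f_\omega$ are those of $f$. At higher levels they are convex and have the same volumes as those of $f$. The supremum is $f^*$. Hence $f_\omega\in\mathcal R(f)$.

**Step 2: Comparison with a flattened function.** Put $f_0=\min(f,h)$, and let $\omega$ be uniform on $(0,1)$. The event $f_\omega(x)\ge h+\varepsilon/D$ requires $x\in L(h)$ and $r_\omega(u(x))\le1/\rho$. For every fixed arm $x$, therefore,
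$$\Pr\nolimits_\omega\big(f_\omega(x)\ge h+\varepsilon/D\big)\le\frac2\rho,\qquad E_\omega\big(f_\omega(x)-f_0(x)\big)^2\le\frac{\varepsilon^2}{D^2}+\frac{2\varepsilon^2}\rho=\frac{3\varepsilon^2}\rho.$$

Take $T=\lfloor\rho/(12\varepsilon^2)\rfloor$, so that $T\ge\rho/(24\varepsilon^2)$, and fix any policy. Let $P_\omega$ and $P_0$ be the laws of its history under $f_\omega$ and $f_0$. The chain rule for relative entropy gives
$$E_\omega\,\mathrm{KL}(P_0\|P_\omega)\le\frac{3T\varepsilon^2}{2\rho}\le\frac18.$$
By Pinsker's and Jensen's inequalities, $E_\omega\|P_0-P_\omega\|_{TV}\le1/4$.

**Step 3: The regret.** Let $N_\omega$ count the rounds in which $f_\omega(x(t))\ge h+\varepsilon/D$. Under $P_0$ the chosen arms are independent of $\omega$. Hence
$$E_\omega E_{P_\omega}N_\omega\le\frac{2T}\rho+\frac T4\le\frac T2.$$
Every other round costs at least $(1-1/D)\varepsilon\ge3\varepsilon/4$. So for some $\omega$, the expected regret under $f_\omega$ is at least
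$$\frac{3\varepsilon T}8\ge\frac3{8\sqrt{24}}\sqrt{\rho T}>\frac{\sqrt{\rho T}}{14}=M\sqrt T.$$
The policy was arbitrary, which contradicts the hypothesis. ∎
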